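# Large-batch Optimization with Gradient Variance Modulation: Matching Bounds for Clipped AGVM

Claude

*Autonomous unpublished manuscript*

## Abstract

The Adaptive Gradient Variance Modulator (AGVM) of Xue et al. gives each module of a network a learning-rate multiplier estimated from the current mini-batch. Its convergence theorem replaces the estimates by their expectations and excludes momentum. We analyze AGVM with estimated, clipped multipliers and with momentum. The objective is $L$-smooth with initial gap $\Delta$, and the sample gradients are i.i.d. with variance at most $\sigma^2$. Firstly, for AGVM+SGD with the best constant learning rate, we determine the worst-case average squared gradient norm up to absolute constants:
$$\min\left\{L\Delta,\ \frac{L\Delta}{(1-\beta)T}+\sqrt{\frac{L\Delta\sigma^2}{bT}}+\frac{\sigma^2}{b}\min\left\{1-\beta,\frac{(1-\alpha)^2}{\tau^2(1-\beta)}\right\}\right\}.$$
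Here $T$ is the number of steps, $b$ the batch size and $\beta$ the momentum. The multipliers are refreshed every $\tau$ steps and averaged with coefficient $\alpha$. Secondly, for AGVM+AdamW with fixed $\beta,\tau$, with $\beta_2\ge1-1/T$ and without weight decay, the worst-case average gradient norm can be made $O(T^{-1/4})$ if and only if $1-\alpha=O(T^{-1/4})$. This needs no bound on the gradients and has no $\ln T$ factor. Thirdly, for SGD the error floor survives even with exact expectations when $\beta\ge1/4$, and a reordering of the update removes it.

## 1 Introduction

Detectors and segmentation networks consist of modules with very different gradient noise. AGVM [1] compares the gradients of two halves of a mini-batch and rescales each module's learning rate so that its noise level matches the backbone's.

The theorem in [1, Appendix A.4] bounds the average squared gradient norm by $O(1/\sqrt T)$ for SGD, with linear speedup in the batch size, and by $O(\ln T/\sqrt T)$ for AdamW. It concerns an idealized method, with expected variance statistics and no momentum. It assumes a smoothness condition that makes the objective separable across modules, and a growth condition that bounds every module's stochastic gradient by the backbone's true gradient. For AdamW it also assumes bounded stochastic gradients. The extension to momentum is anticipated there but left open.

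In the actual method, a multiplier is correlated with the noise that it multiplies, so the update is biased. General results on adaptive step sizes bound this bias in two ways. Guo et al. [2] obtain an error floor of order $(1-\beta)\sigma^2/b$. Chen et al. [3] use the total variation of the step sizes, which gives order $(1-\alpha)/\tau$ for bounded gradients and fixed $\beta$. Neither identifies the true size of the floor.

This work makes three **contributions**, all for clipped multipliers and i.i.d. sampling. **Firstly**, we prove matching upper and lower bounds for constant-step AGVM+SGD, uniformly in $L,\Delta,\sigma,T,b,\alpha,\beta,\tau$ (Theorems 1 and 2). The upper bound holds for any bounded multiplier rule, while the lower bound is realized by AGVM's own rule. **Secondly**, we analyze AGVM+AdamW with momentum, $\beta_2\ge1-1/T$ and unbounded gradients, and show that the dependence on $\alpha$ is sharp (Theorems 3 and 4). **Thirdly**, we show that without the growth condition the idealized theorem of [1] does not extend to fixed momentum $\beta\ge1/4$. We also give a reordered SGD update for which it does.

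## 2 Preliminary and Notation

We minimize $f:\mathbb R^d\to\mathbb R$. The coordinates are split into $h\ge2$ modules, and module 1 is the backbone.

**Assumptions.**

- **(A1)** $\nabla f$ is $L$-Lipschitz, and $f(w_1)-f_*\le\Delta$, where $f_*=\inf f$.
- **(A2)** Each mini-batch consists of an even number $b$ of fresh i.i.d. samples. At every $w$, the sample gradient is unbiased and has variance at most $\sigma^2$.

Write $\nabla_t=\nabla f(w_t)$, let $g_t=\nabla_t+\xi_t$ be the batch gradient, and put $s=\sigma/\sqrt b$. The symbol $\mathbb E_{t-1}$ conditions on the first $t-1$ batches. A quantity indexed by $t$ is *predictable* if those batches determine it. We write $\asymp$ for equality up to absolute constant factors.

**Multipliers.** Let $G^{(i)}_{t,1},G^{(i)}_{t,2}$ be the half-batch gradients of module $i$, and let $\Phi^{(i)}_t=1-\cos(G^{(i)}_{t,1},G^{(i)}_{t,2})$. If either vector vanishes, any fixed value in $[0,2]$ may be used. The *cosine rule* is
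$$r^{(i)}_t=\operatorname{clip}_{[0.1,\,10]}\sqrt{\frac{\Phi^{(1)}_t+\epsilon_0}{\Phi^{(i)}_t+\epsilon_0}},\qquad 0<\epsilon_0\le10^{-3}.$$
This is the stabilized form in [1, Appendix A.6], with clipping applied before averaging. The *population rule* replaces each $\Phi^{(i)}_t$ by $\mathbb E_{t-1}\Phi^{(i)}_t$.

Let $R_t$ be the diagonal matrix of these ratios. For $\alpha\in[0,1)$ and an integer $\tau\ge1$, the multipliers are
$$D_0=I,\qquad D_t=\alpha_tD_{t-1}+(1-\alpha_t)R_t,\qquad \alpha_t=\begin{cases}\alpha,&\tau\mid t,\\1,&\text{otherwise.}\end{cases}$$
Our upper bounds allow any *bounded rule*. This means that $R_t$ is diagonal, is determined by the first $t$ batches, and has entries in $[\mu_-,\mu_+]$, where $0<\mu_-\le1\le\mu_+$. Put $\kappa=\mu_+/\mu_-$.

**Optimizers.** Let $\beta\in[0,1)$, $m_0=0$ and $m_t=\beta m_{t-1}+(1-\beta)g_t$. AGVM+SGD is
$$w_{t+1}=w_t-\eta D_tm_t.$$
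For AGVM+AdamW, let $\beta_2<1$, $\epsilon>0$, $\lambda\ge0$, $v_0=0$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$. With coordinatewise operations,
$$A_t=\sqrt{\frac{v_t}{1-\beta_2^t}+\epsilon},\qquad u_t=\frac{m_t}{A_t},\qquad w_{t+1}=w_t-\eta D_t\big(u_t+(1-\beta^t)\lambda w_t\big).$$
This is bias-corrected AdamW with the warm-up schedule $\eta_t=\eta(1-\beta^t)$. As in [1], its half-batch gradients are divided by $\sqrt{v_t+\epsilon}$ before taking cosines.

## 3 Our Approach

**Correlation between Multipliers and Noise.** A ratio computed at step $t$ stays in the multiplier for roughly $\tau/(1-\alpha)$ steps. The noise with which it is correlated stays in the momentum for roughly $1/(1-\beta)$ steps. Their overlap is measured by
$$\Lambda=\frac{(1-\alpha)(1-\beta^\tau)}{(1-\beta)(1-\alpha\beta^\tau)},\qquad \rho=\frac{\Lambda\sqrt{1-\beta}}{\tau}.$$
With $\gamma=(1-\alpha)/\tau$, Lemma 1 gives
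$$\rho^2\asymp\min\{1-\beta,\ \gamma^2/(1-\beta)\}.$$

**Convergence Rate of AGVM+SGD.**

**Theorem 1.** *Assume (A1) and (A2). For any bounded rule and any $0<\eta\le(1-\beta)/(20\kappa\mu_+L)$, AGVM+SGD satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla_t\|^2\le\frac{2\Delta}{\mu_-\eta T}+10\kappa\mu_+L\eta s^2+\frac{8\kappa^2L\Delta}{(1-\beta)T}+4\kappa^2\rho^2s^2.\tag{1}$$
*The last term can be deleted if $\beta=0$ and $R_t$ is predictable. For every $\beta$, it can also be deleted for the reordered method*
$$m_t=\beta m_{t-1}+(1-\beta)D_{t-1}g_t,\qquad w_{t+1}=w_t-\eta m_t.\tag{2}$$

The predictable case with $\beta=0$ recovers the SGD rate of [1] without separability or the growth condition.

**Theorem 2.** *Consider AGVM+SGD with the cosine rule, or with the population rule and $\beta\ge1/4$. For all values of the other parameters,*
$$\inf_{\eta>0}\ \sup\ \frac1T\sum_{t=1}^T\mathbb E\|\nabla_t\|^2\asymp\min\left\{L\Delta,\ \frac{L\Delta}{(1-\beta)T}+\sqrt{\frac{L\Delta s^2}{T}}+\rho^2s^2\right\}.\tag{3}$$
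*The supremum is over all dimensions, module partitions and problems satisfying (A1) and (A2).*

**Extension to AdamW.** Suppose that coordinate $j$ of the sample gradient has variance at most $\sigma_j^2$. Define
$$s_j=\frac{\sigma_j}{\sqrt b}+\sqrt\epsilon,\qquad S=\sum_js_j,\qquad\Gamma=\sqrt{dL\Delta},\qquad\ell=\ln\Big(e+\frac{\Gamma+S}{\sqrt\epsilon}\Big).$$

**Theorem 3.** *Assume (A1) and (A2). Run AGVM+AdamW with any bounded rule, $\beta_2\ge1-1/T$ and $\eta=\sqrt{\Delta/(dLT)}$. There are $c,C>0$, depending only on $\beta,\mu_-,\mu_+$, with the following property. If $\lambda\|w_t\|_\infty\le cT^{-1/4}$ almost surely for all $t\le T$, in particular if $\lambda=0$, then*
$$\Big(\frac1T\sum_{t=1}^T\mathbb E\|\nabla_t\|_1\Big)^2\le C\ell^2\Big(S+\frac{\Gamma}{T^{1/4}}\Big)\mathcal E,\qquad \mathcal E=\frac{\Gamma+S}{\sqrt T}+(1-\alpha)^2S.\tag{4}$$
*If also $\|g_t\|_\infty\le G_\infty$ almost surely, then*
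$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla_t\|^2\le C\ell\big(G_\infty+L\eta+\max_js_j\big)\mathcal E.\tag{5}$$
*The term $(1-\alpha)^2S$ can be deleted if $\beta=0$ and $R_t$ is predictable.*

The factor $\ell$ does not depend on $T$. Thus (5) improves the AdamW rate of [1] to $O(1/\sqrt T)$, and (4) dispenses with bounded gradients. Any learning rate $\eta_0/\sqrt T$ is covered by enlarging $L$ or $\Delta$.

**Theorem 4.** *Let $\sigma>0$. Consider AGVM+AdamW with the cosine rule, $\lambda=0$ and $\beta_2\ge1-1/T$. There are an absolute $c>0$ and a number $T_0=T_0(b,\sigma,\epsilon,\beta)$ with the following property. For every $\eta>0$ and $T\ge T_0\rho^{-2}$, some convex problem in $\mathbb R^2$ satisfying (A1) and (A2) has*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla_t\|\ge c\min\{\sqrt{L\Delta},\ \rho s\}.$$

For fixed $\beta$ and $\tau$, the quantity $\rho$ is of order $1-\alpha$. Hence, with $\lambda=0$ and the problem parameters fixed, the worst-case rate $O(T^{-1/4})$ is attainable exactly when $1-\alpha=O(T^{-1/4})$.

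**Discussion on Momentum and Weight Decay.** The floor in (3) is not monotone in the momentum. It has order $\gamma^2s^2$ at $\beta=0$, rises to order $\gamma s^2$ at $1-\beta=\gamma$, and then falls. Exact statistics do not remove it, because the current iterate can reveal noise that is still stored in the momentum. This does not contradict [1], since our example violates its growth condition. Coupled weight decay in SGD is covered by applying Theorem 1 to $f+\lambda\|w\|^2/2$.

**Linear Speedup Property.** Consider the nontrivial regime $bTL\Delta/\sigma^2\to\infty$. Comparing the terms in (3) shows that tuned AGVM+SGD attains the optimal order $\sqrt{L\Delta\sigma^2/(bT)}$ exactly when
$$\rho^4\,\frac{T\sigma^2}{L\Delta}\ \lesssim\ b\ \lesssim\ (1-\beta)^2\,\frac{T\sigma^2}{L\Delta}.$$
So the batch must be large enough as well as small enough.

**Comparisons with Existing Works.** The table lists the non-vanishing term for SGD with a fixed multiplier range.

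| Analysis | Multipliers | Restrictions | Non-vanishing term |
|---|---|---|---|
| Xue et al. [1] | expected | $\beta=0$, separability, growth condition | none |
| Chen et al. [3] | estimated | bounded gradients, fixed $\beta$ | $O(\gamma)$ |
| Guo et al. [2] | estimated | none | $O((1-\beta)s^2)$ |
| This paper | estimated | none | $\Theta(\min\{1-\beta,\gamma^2/(1-\beta)\}s^2)$ |

For fixed $\beta$, our bound improves $\gamma$ to $\gamma^2$. The settings $\alpha=0.97$ and $\tau=10$ of [1], with $\beta=0.9$, give $\rho^2\approx9\times10^{-5}$, whereas $1-\beta=0.1$.

## 4 Related Work

**Correlated Step Sizes.** The closest general upper bounds are [2, 3]. Reddi et al. [5] used rare large gradients to make Adam fail, and our hard instance borrows that device. AdaShift [6] explains such failures through the accumulated weight of each gradient. ADOPT [7] observes that momentum restores the correlation even for a delayed normalizer, and it normalizes before accumulating momentum. Update (2) applies that idea to AGVM. Batch-dependent errors for Adam are studied in [8, 9], and divergence from same-sample scaling appears in [10]. We know of no earlier matching bounds jointly in the momentum, averaging coefficient and refresh interval.

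**Adam and AdamW.** The AdamW proof in [1] builds on Défossez et al. [11]. Without multipliers, rates free of $\ln T$ and of gradient bounds are known for Adam [12] and AdamW [13]. What Theorems 3 and 4 add is the sharp cost of estimated multipliers. Our proof uses a predictable denominator as in [14], the logarithmic summation of [11], and a telescoping argument in the spirit of [12, 15]. The auxiliary sequence used for (2) is standard [16].

**Module-wise Learning Rates.** MoLS [17] calibrates multipliers once and then holds them fixed. The method of [18] adapts layerwise rates to noise in geometry-aware optimizers.

## 5 Conclusion

Estimating multipliers from the training batches costs constant-step AGVM+SGD an error floor of order $\rho^2\sigma^2/b$ in the worst case. Slower averaging or sufficiently heavy momentum reduces it, and the reordered update removes it.

**Limitation.** We do not treat unclipped multipliers or general learning-rate schedules. The constants are not optimized, and the dependence on the clipping range is not claimed to be sharp. For AdamW, the sharp dependence on $\beta$ and $\tau$ remains open, and only small weight decay is covered. The hard instance depends on $\eta$ and $T$ and does not predict the floor on a particular vision task.

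## References

[1] Z. Xue, J. Liang, G. Song, Z. Zong, L. Chen, Y. Liu, P. Luo. Large-batch optimization for dense visual predictions. arXiv:2210.11078.

[2] Z. Guo, Y. Xu, W. Yin, R. Jin, T. Yang. A novel convergence analysis for algorithms of the Adam family and beyond. arXiv:2104.14840.

[3] X. Chen, S. Liu, R. Sun, M. Hong. On the convergence of a class of Adam-type algorithms for non-convex optimization. ICLR 2019.

[4] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[5] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR 2018.

[6] Z. Zhou et al. AdaShift: Decorrelation and convergence of adaptive learning rate methods. arXiv:1810.00143.

[7] S. Taniguchi et al. ADOPT: Modified Adam can converge with any $\beta_2$ with the optimal rate. NeurIPS 2024.

[8] M. Zaheer, S. Reddi, D. Sachan, S. Kale, S. Kumar. Adaptive methods for nonconvex optimization. NeurIPS 2018.

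[9] S. Dereich, T. Do, A. Jentzen, P. von Wurstemberger. Adam symmetry theorem. arXiv:2511.06675.

[10] PreFira: Historical prescaling for subspace optimization. arXiv:2612.27732.

[11] A. Défossez, L. Bottou, F. Bach, N. Usunier. A simple convergence proof of Adam and Adagrad. TMLR 2022.

[12] B. Wang, J. Fu, H. Zhang, N. Zheng, W. Chen. Closing the gap between the upper bound and the lower bound of Adam's iteration complexity. NeurIPS 2023.

[13] H. Li, Y. Dong, Z. Lin. On the $O(\sqrt d/K^{1/4})$ convergence rate of AdamW measured by $\ell_1$ norm. arXiv:2505.11840.

[14] R. Ward, X. Wu, L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. ICML 2019.

[15] B. Wang, H. Zhang, Z. Ma, W. Chen. Convergence of AdaGrad for non-convex objectives: Simple proofs and relaxed assumptions. COLT 2023.

[16] T. Yang, Q. Lin, Z. Li. Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization. arXiv:1604.03257.

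[17] Z. Wen et al. MoLS: SNR-guided module-wise learning-rate calibration for large language models. arXiv:2605.05794.

[18] Noise-adaptive layerwise learning rates: Accelerating geometry-aware optimization for deep neural network training. arXiv:2510.14009.

## A Appendix: Proof of Convergence Rate

Symbols introduced after Section A.1 are local to their subsection. We use the standard inequality $\|\nabla f(w)\|^2\le2L(f(w)-f_*)$.

### A.1 Momentum Decomposition

Write $m_t=\bar m_t+e_t$, where
$$\bar m_t=(1-\beta)\sum_{k\le t}\beta^{t-k}\nabla_k,\qquad e_t=(1-\beta)\sum_{k\le t}\beta^{t-k}\xi_k.$$
Let $\nabla_0=0$ and $\delta_t=\nabla_t-\nabla_{t-1}$. Orthogonality of martingale differences and induction give
$$\mathbb E\|e_t\|^2\le(1-\beta)s^2,\qquad \bar m_t-\nabla_t=-\sum_{k\le t}\beta^{t-k+1}\delta_k.\tag{6}$$
The recursions for $D_t$ and $e_t$ give the identity
$$D_te_t=\alpha_t\beta D_{t-1}e_{t-1}+\alpha_t(1-\beta)D_{t-1}\xi_t+(1-\alpha_t)R_te_t.\tag{7}$$

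**Lemma 1.** *If $X_0=0$ and $X_t=\alpha_t\beta X_{t-1}+Y_t$, then $\sum_{t\le n}X_t=\sum_{k\le n}\omega_{k,n}Y_k$ with deterministic weights $1\le\omega_{k,n}\le1/(1-\beta)$. For $\tau\mid k$,*
$$(1-\beta^{n-k+1})\Lambda\le(1-\alpha)\omega_{k,n}\le\Lambda.$$
*Moreover, $\Lambda\le\min\{\tau,1/(1-\beta)\}$, $\rho^2\le\min\{1-\beta,1/\tau\}$, and $\rho^2\asymp\min\{1-\beta,\gamma^2/(1-\beta)\}$.*

*Proof.* Unrolling gives $\omega_{k,n}=\sum_{t=k}^n\prod_{i=k+1}^t(\alpha_i\beta)$. For $\tau\mid k$, this is a partial sum of
$$\sum_{j\ge0}\beta^j\alpha^{\lfloor j/\tau\rfloor}=\frac{\Lambda}{1-\alpha}.$$
The tail from $j_0$ is at most $\beta^{j_0}$ times the whole sum.

Next, $\Lambda\le(1-\beta^\tau)/(1-\beta)$, which yields the upper bounds on $\Lambda$ and $\rho^2$. Finally, $1-\alpha\beta^\tau\asymp\max\{1-\alpha,1-\beta^\tau\}$ and $1-\beta^\tau\asymp\min\{1,\tau(1-\beta)\}$. Hence $(1-\beta)\Lambda\asymp\min\{1-\alpha,\tau(1-\beta)\}$, which gives the last claim. ∎

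### A.2 Convergence of AGVM+SGD

We prove Theorem 1. Write $\|x\|_T=(\sum_{t\le T}\mathbb E\|x_t\|^2)^{1/2}$, and put
$$\mathsf G=\|\nabla\|_T,\qquad\mathsf N=s\sqrt{(1-\beta)T},\qquad\mathsf V^2=\sum_{t=2}^T\mathbb E\|\delta_t\|^2,\qquad\vartheta=\frac{\kappa\mu_+L\eta}{1-\beta}\le\frac1{20}.$$
These are finite by induction. By (6), smoothness and the convolution inequality,
$$\|m\|_T\le\mathsf G+\mathsf N,\qquad\mathsf V\le L\eta\mu_+(\mathsf G+\mathsf N),\qquad\|\bar m-\nabla\|_T\le\sqrt{\frac{2L\Delta}{1-\beta}}+\frac{\mathsf V}{1-\beta}.\tag{8}$$

Let $X_t=\mathbb E\langle\nabla_t,D_te_t\rangle$. Since $\nabla_t$ and $D_{t-1}$ are predictable, (7) gives
$$X_t=\alpha_t\beta X_{t-1}+\alpha_t\beta\,\mathbb E\langle\delta_t,D_{t-1}e_{t-1}\rangle+(1-\alpha_t)\mathbb E\langle\nabla_t,R_te_t\rangle.$$
By Lemma 1 and Cauchy–Schwarz,
$$\Big|\sum_{t\le T}X_t\Big|\le\frac{\mu_+\mathsf V\mathsf N}{1-\beta}+\mu_+\Lambda s\sqrt{1-\beta}\sum_{t\le T,\ \tau\mid t}\|\nabla_t\|_{L^2}.$$

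For $\tau\mid t$ and $t-\tau<k\le t$, we have $\|\nabla_t\|_{L^2}\le\|\nabla_k\|_{L^2}+\sum_{i=t-\tau+2}^t\|\delta_i\|_{L^2}$. Averaging over $k$ bounds the last sum above by $\sqrt T(\mathsf G/\tau+\mathsf V)$. Therefore
$$\Big|\sum_{t\le T}X_t\Big|\le\frac{2\mu_+\mathsf V\mathsf N}{1-\beta}+\mu_+\rho s\sqrt T\,\mathsf G.\tag{9}$$

Summing the smoothness inequality, with $m_t=\nabla_t+(\bar m_t-\nabla_t)+e_t$, gives
$$\mu_-\mathsf G^2\le\frac\Delta\eta+\frac{L\eta\mu_+^2}2\|m\|_T^2+\mu_+\mathsf G\|\bar m-\nabla\|_T+\Big|\sum_{t\le T}X_t\Big|.$$
Insert (8) and (9), and divide by $\mu_-$:
$$\mathsf G^2\le\frac{\Delta}{\mu_-\eta}+5\vartheta(\mathsf G^2+\mathsf N^2)+\kappa\mathsf G\Big(\sqrt{\frac{2L\Delta}{1-\beta}}+\rho s\sqrt T\Big).$$
The last term is at most $\mathsf G^2/4+4\kappa^2L\Delta/(1-\beta)+2\kappa^2\rho^2s^2T$. Since $5\vartheta\le1/4$, rearranging proves (1). If $\beta=0$ and $R_t$ is predictable, then $X_t=0$ and the $\rho$ term is absent.

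For method (2), the vectors $D_{t-1}\xi_t$ are martingale differences, so $\|m\|_T\le\mu_+(\mathsf G+\mathsf N)$. Set $z_t=w_t-\eta\beta m_{t-1}/(1-\beta)$. Then $z_1=w_1$ and
$$z_{t+1}=z_t-\eta D_{t-1}g_t,\qquad\|\nabla f(z_t)-\nabla_t\|\le\frac{L\eta\|m_{t-1}\|}{1-\beta}.$$
Summing the smoothness inequality along $z_t$ gives
$$\mathsf G^2\le\frac\Delta{\mu_-\eta}+\vartheta\,\mathsf G(\mathsf G+\mathsf N)+\frac\vartheta2(\mathsf G^2+\mathsf N^2).$$
This implies (1) without its last term. ∎

### A.3 Convergence of AGVM+AdamW

We prove Theorem 3. Constants $C$ depend only on $\beta,\mu_\pm$, and not on the constant $c\le1$ chosen at the end.

We work in coordinate $j$ and suppress its index. The corresponding entries of $D_t,R_t$ are $\mu_t,r_t$. Write $\Sigma_n[x_t]=\sum_{t\le n}\sum_j\mathbb Ex_t$. Put $\bar\alpha=1-\alpha$, $A_0=\sqrt\epsilon$, $u_0=0$, and
$$a_t=L\eta+s_j(t^{-1/2}+\bar\alpha^2),\qquad B_t=A_{t-1}+a_t,\qquad q_t=\frac{\nabla_t^2}{B_t},$$
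$$Q_n=\Sigma_n[q_t],\qquad U_n=\frac\Delta\eta+\Sigma_n[a_t(1+u_t^2)].$$
Both $B_t$ and $q_t$ are predictable.

**Step 1: the normalizer.** We have $A_t^2=(1-\theta_t)A_{t-1}^2+\theta_t(g_t^2+\epsilon)$, where $\theta_t=1/\sum_{k<t}\beta_2^k$. For $t\le T$, the condition $\beta_2\ge1-1/T$ gives $1/t\le\theta_t\le2/(t+1)$ and $\beta_2^{t-1}\ge1/e$. With $V_t=\sum_{k\le t}(g_k^2+\epsilon)$, it follows that
$$\frac{V_t}{3t}\le A_t^2\le\frac{2V_t}t,\qquad A_t^2-A_{t-1}^2\le\frac{2g_t^2}t,\qquad A_{t-1}\le\Big(1+\frac2t\Big)A_t.\tag{10}$$
In particular, $B_t\le(1+2/t)B_{t+1}$ and $B_t\le3A_t+a_t$. Jensen's inequality gives
$$u_t^2\le3t\sum_{k\le t}(1-\beta)\beta^{t-k}\frac{g_k^2}{V_k}\le3t.\tag{11}$$
The iterates are therefore bounded up to time $T$, and all expectations below are finite.

**Step 2: error terms.** Call a nonnegative array $x_t$ *negligible* if, for every $\zeta\in(0,1)$ and $n\le T$,
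$$\Sigma_n[x_t]\le\zeta Q_n+C_\zeta U_n,$$
where $C_\zeta$ depends only on $\zeta,\beta,\mu_\pm$.

Smoothness and $\lambda|w_t|\le1$ give $\Sigma_n[\delta_t^2]\le CL\eta U_n$. By Hardy's inequality and (6), the same bound holds for $\nabla_t/t$ and $\bar m_t-\nabla_t$ in place of $\delta_t$. Let $z_t$ be any of these three arrays. Since $B_t\ge a_t\ge L\eta$ and $a_t$ is nonincreasing, Young's inequality shows that the following are negligible:
$$|z_tu_t|,\quad|z_tu_{t-1}|,\quad\frac{|z_t\nabla_t|}{B_t},\quad\frac{a_t|\nabla_tu_t|}{B_t},\quad\frac{a_t|\nabla_tu_{t-1}|}{B_t}.\tag{12}$$
We need three more negligible arrays. Put $P_t=\nabla_tu_t$.

*(a) The array $\nabla_t^2(B_t^{-1}-B_{t+1}^{-1})_+$.* By Step 1,
$$(B_t^{-1}-B_{t+1}^{-1})_+\le B_t^{-1}-B_{t+1}^{-1}+\frac2{tB_t}.$$
Sum by parts and use $\nabla_t^2-\nabla_{t-1}^2\le2|\nabla_t\delta_t|$. The sum of the array is at most $2\sum_{t\le n}(|\nabla_t\delta_t|+\nabla_t^2/t)/B_t$, so (12) applies.

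*(b) The array $|P_t|\,|A_t-B_t|/B_t$.* If $A_t\le B_t$, then $B_t-A_t\le a_t+2B_t/t$, and (12) applies. Otherwise put $y=A_t-B_t>0$. By (10),
$$y^2\le yA_t\le A_t^2-A_{t-1}^2\le2g_t^2/t.$$

If $|\xi_t|\ge|\nabla_t|$, then $y^2\le8a_t^2\xi_t^2/s_j^2$. Hence
$$\frac{|P_t|y}{B_t}\le\zeta q_t\frac{\xi_t^2}{s_j^2}+\frac2\zeta a_tu_t^2.$$
The first term has expectation at most $\zeta\mathbb Eq_t$, because $q_t$ is predictable.

If $|\xi_t|<|\nabla_t|$, then (11) gives $u_t^2y^2\le24\nabla_t^2y/A_t$. Hence
$$\frac{|P_t|y}{B_t}\le5q_t\sqrt{\frac y{A_t}}\le\zeta q_t+\frac7\zeta\nabla_t^2\big(B_t^{-1}-A_t^{-1}\big).$$
Since $A_t\le B_{t+1}$, part (a) applies.

*(c) The array $\bar\alpha(P_t)_-$.* If $P_t<0$, then $|m_t|\le|m_t-\nabla_t|\le|e_t|+|\bar m_t-\nabla_t|$. Using $B_t\le3A_t+a_t$, we obtain on this event
$$\bar\alpha|P_t|\le\zeta q_t+\frac{\bar\alpha^2B_tu_t^2}{\zeta}\le\zeta q_t+\frac{a_tu_t^2+3\bar\alpha^2|u_te_t|+3|u_t(\bar m_t-\nabla_t)|}{\zeta}.$$
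Now $\mathbb Ee_t^2\le s_j^2$ gives $\bar\alpha^2\mathbb E|u_te_t|\le a_t\mathbb E(1+u_t^2)$, and (12) handles the last term.

**Step 3: descent.** We have
$$\frac{A_tP_t}{B_t}=\frac{\nabla_tm_t}{B_t},\qquad\frac{\nabla_tm_{t-1}}{B_t}=P_{t-1}+\delta_tu_{t-1}-\frac{a_t\nabla_tu_{t-1}}{B_t}.$$
Together with (b) and (12), these identities give a negligible array $x_t$ such that
$$\mathbb E_{t-1}P_t\ge\beta P_{t-1}+(1-\beta)q_t-\mathbb E_{t-1}x_t.\tag{13}$$
Unrolling yields $\Sigma_n[P_t]\ge(1-\beta)Q_n-C\Sigma_n[x_t]$.

Let $X_t=\mathbb E[(\mu_t-\mu_-)P_t]$. The multiplier recursion and (13) give
$$X_t\ge\alpha_t\beta X_{t-1}-\mu_+\mathbb E[x_t+\bar\alpha(P_t)_-].$$
Unrolling this as well and using (c), we conclude that
$$\Sigma_n[\mu_tP_t]\ge\tfrac12\mu_-(1-\beta)Q_n-CU_n.$$
If $\beta=0$ and $R_t$ is predictable, this follows directly by multiplying (13) by $\mu_t$. Part (c) is then unnecessary, and we may take $\bar\alpha=0$ throughout.

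Put $\nu=cT^{-1/4}$. The weight-decay term is controlled by $\nu|\nabla_t|\le\zeta q_t+\nu^2B_t/\zeta$, and the quadratic term in the smoothness inequality is at most $CU_n$ after division by $\eta$. Therefore
$$\frac{\mathbb Ef(w_{n+1})-f_*}\eta+Q_n\le C\big(U_n+\nu^2\Sigma_n[B_t]\big).\tag{14}$$

**Step 4: squared steps.** Let $l_0=0$ and $l_t=\ln(V_t/(t\epsilon))\ge0$. The inequality $1-1/x\le\ln x$ gives
$$g_t^2/V_t\le2/t+l_t-l_{t-1}.$$
The sequence $ta_t$ is nondecreasing, and $ta_t\le(1+t-k)ka_k$ for $k\le t$. Also $\sum_{k\le n}a_k\le2na_n$. Hence (11) and summation by parts give
$$\sum_{t\le n}a_tu_t^2\le\frac3{1-\beta}\sum_{k\le n}ka_k\frac{g_k^2}{V_k}\le\frac{3na_n(4+l_n)}{1-\beta}.\tag{15}$$

**Step 5: closing the bound.** Define
$$W_n=\sum_{t\le n}(\nabla_t^2+\xi_t^2+a_1^2),\qquad H_n=\sum_j\mathbb E\sqrt{W_n/n},\qquad M=\Gamma+S,$$
and let $K=\max\{1,\max_{n\le T}H_n/M\}<\infty$. Since $V_t\le2W_t$, Step 1 gives $B_t\le7\sqrt{W_t/t}$. Consequently,
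$$\Sigma_n[B_t]\le14nH_n,\qquad\mathbb El_n\le2\ln(\sqrt2KM/\sqrt\epsilon).$$
We also have $\Delta/\eta=\Gamma\sqrt T$ and $\sum_jna_n\le M\sqrt T+n\bar\alpha^2S$. With $K'=\ell+\ln K+c^2K$, inequalities (14) and (15) now yield
$$\frac{\mathbb Ef(w_{n+1})-f_*}\eta+Q_n\le CK'\big(M\sqrt T+n\bar\alpha^2S\big)\qquad(n\le T).\tag{16}$$

Let $n_0=\lceil\sqrt T\rceil$ and $n_1=\min\{n,n_0\}$. Writing $\sqrt{W_n}=W_n/\sqrt{W_n}$ gives
$$\sqrt{W_n}\le\Big(\sum_{t\le n}(\xi_t^2+a_1^2)\Big)^{1/2}+\Big(\sum_{t\le n_1}\nabla_t^2\Big)^{1/2}+7\sum_{n_0<t\le n}\frac{q_t}{\sqrt t}.$$
Take expectations and sum over $j$. We bound the three terms in turn.

- The first contributes at most $C\sqrt n(S+\Gamma/\sqrt T)$.
- For $t\le n_0$, inequality (16) and $L\eta\sqrt T=\Gamma/d$ give $\mathbb E\|\nabla_t\|^2\le CK'\Gamma M/d$. So the second contributes at most $CK'M\sqrt{n_1}$.
- For the third, apply (16) on each range $2^in_0<t\le\min\{2^{i+1}n_0,n\}$. The resulting geometric sums total at most $CK'(M\sqrt{n_1}+S\sqrt n)$.

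Thus
$$H_n\le CK'\big(S+M\sqrt{n_1/n}\big).$$
In particular, $K\le C(\ell+\ln K+c^2K)$. For sufficiently small $c$, this forces $K\le C\ell$, and so $K'\le C\ell$. We conclude that
$$Q_T\le C\ell T\mathcal E,\qquad\Sigma_T[B_t]\le C\ell T(S+\Gamma T^{-1/4}).$$
Cauchy–Schwarz gives $\Sigma_T[|\nabla_t|]^2\le Q_T\Sigma_T[B_t]$, which proves (4). If $\|g_t\|_\infty\le G_\infty$, then $B_t\le G_\infty+L\eta+3\max_js_j$, which proves (5). ∎

### A.4 Lower Bounds

#### A.4.1 A Two-module Instance

Assume $\sigma>0$. Let $w=(y,x)$, with backbone $y$ and head $x$. Set
$$p=10^{-4}(1-\beta),\qquad q=p/b,\qquad H=s/\sqrt{2p},\qquad G=\min\{\sqrt{L\Delta},\,c_0\rho s\},$$
where $c_0\le1/40000$ is an absolute constant. Lemma 1 gives $G<Hp$.

Let $f(y,x)=\phi(x)$, where $\phi'(x)=\operatorname{clip}_{[-G,G]}(Lx)$, and start at $(0,G/L)$. This function is convex and satisfies (A1).

A sample consists of independent variables: $\chi\sim\operatorname{Bernoulli}(q)$, a uniform sign $\varsigma$, and $\zeta$ uniform on $[-1,1]$. We call the event $\chi=1$ a *kick*. Fix a smooth 1-periodic function $\psi:\mathbb R\to[0,1]$ that equals 1 within distance $1/10$ of $\mathbb Z$ and equals 0 at distance at least $3/20$. The sample gradient is
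$$g^{(1)}=bJ\varsigma\chi+a\,[\psi(y/P)\zeta+q-\chi],\qquad g^{(2)}=\phi'(x)+bH(\chi-q).$$
Here $0<J\le\sigma/(4b)$ and $a=J/(80T)$. The period is $P=\eta J$ for SGD and $P=\eta J/\sqrt\epsilon$ for AdamW.

This is the gradient of a smooth sample loss, and it is unbiased. Since $|g^{(1)}|\le2bJ$ and $\operatorname{Var}g^{(2)}\le\sigma^2/2$, assumption (A2) holds. From now on, $r_t,\mu_t,m_t,\bar m_t,e_t,\xi_t$ refer to the head.

**The backbone records recent kicks.** Let $I_t$ be the sum of $\varsigma\chi$ over batch $t$. The backbone multiplier is always 1, so SGD gives $y_t=-\eta\sum_{k<t}(1-\beta^{t-k})g_k^{(1)}$, where $g_k^{(1)}$ is the batch gradient. As the $I_k$ are integers,
$$\operatorname{dist}\Big(\frac{y_t}P-\sum_{k=1}^{t-1}\beta^kI_{t-k},\ \mathbb Z\Big)\le\frac1{20}\qquad(t\le T).\tag{17}$$
Indeed, the terms containing $a$ contribute at most $2aT/J=1/40$.

For AdamW, the backbone normalizer lies between $\sqrt\epsilon$ and $\sqrt{\epsilon+4b^2J^2}$. This adds an error of at most $4Tb^3J^2/\epsilon$, so (17) also holds once $J$ is small enough. Both modules are one-dimensional, so AdamW's rescaling does not change their cosines.

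**Lemma 2.** *Use the cosine rule, or use SGD with the population rule and $\beta\ge1/4$. For $2/(1-\beta)\le t\le T$,*
$$\mathbb E[r_te_t]\le-s\sqrt{1-\beta}/300.$$

*Proof.* Since $G<Hp$, a half-batch head gradient is negative if that half contains no kick, and positive otherwise.

Consider the cosine rule. A batch with exactly one kick has $\Phi^{(2)}_t=2$, so $r_t\le1$. A batch with no kick has $\Phi^{(2)}_t=0$. In that case $r_t=10$ if the two backbone half-gradients have opposite signs, and $r_t=1$ otherwise.

Given no kick and $\psi(y_t/P)=u$, each backbone half-gradient is independently negative with probability
$$\pi(u)=\Pr\Big(u\sum_{i\le b/2}\zeta_i<-p/2\Big).$$
This is nondecreasing in $u$, and $\pi(0)=0$. The sum has a symmetric density bounded by $1/2$, so $1/2-p/4\le\pi(1)\le1/2$. The conditional mean of $r_t$ is therefore
$$\varphi(u)=1+18\pi(u)(1-\pi(u)),$$
which is nondecreasing, with $\varphi(0)=1$ and $\varphi(1)\ge5$.

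Fix a lag $0\le k<t$ and one sample in batch $t-k$, with kick indicator $\chi$. Let $\Omega$ be the event that $\sum\beta^{t-t'}\chi'\le1/20$, where the sum runs over all other samples in batches $t'\le t$ and $0^0=1$. This event is independent of $\chi$. Markov's inequality gives $\Pr(\Omega^c)\le20p/(1-\beta)=1/500$.

On $\Omega$, no other sample in batch $t$ is a kick. By (17), the following hold on $\Omega$.

- If $\chi=0$, then $\psi(y_t/P)=1$, and the conditional mean of $r_t$ is $\varphi(1)$.
- If $\chi=1$ and $k=0$, then $r_t\le1$.
- If $\chi=1$ and $k\ge1$, the conditional mean is at most $\varphi(1)$. It equals 1 when $\beta^k\in[1/4,3/4]$, because then $\psi(y_t/P)=0$.

With $\mathcal I=\{0\}\cup\{k\ge1:\beta^k\in[1/4,3/4]\}$, we obtain
$$\mathbb E[r_t\mid\chi=1]-\mathbb E[r_t\mid\chi=0]\le-3\cdot\mathbf 1_{\mathcal I}(k)+1/50.\tag{18}$$

For the population rule, let $\pi_0\le p/2$ be the probability that a given half contains a kick. Then $\mathbb E_{t-1}\Phi_t^{(2)}=4\pi_0(1-\pi_0)\le2p$. If $\psi(y_t/P)=1$, then $\mathbb E_{t-1}\Phi_t^{(1)}\ge0.9$, so $r_t$ takes its maximal value 10. If $\psi(y_t/P)=0$, then $\mathbb E_{t-1}\Phi_t^{(1)}\le4\pi_0$, so $r_t\le\sqrt2$. The same argument gives (18), with $0$ removed from $\mathcal I$.

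In both cases,
$$\sum_{k\in\mathcal I}(1-\beta)\beta^k\ge3/16.$$
For $\beta<1/4$, which occurs only with the cosine rule, use $k=0$. For $1/4\le\beta\le3/4$, use $k=1$. For $\beta>3/4$, the sum over $k\ge1$ telescopes to at least $9/16-1/4$. All elements of $\mathcal I$ are below $t$, since $\beta^t\le e^{-2}<1/4$.

Finally, $e_t=H\sum_{k<t}(1-\beta)\beta^k\sum_{\text{batch }t-k}(\chi-q)$. Also, $\mathbb E[r_t(\chi-q)]$ is $q(1-q)$ times the left side of (18). Hence
$$\mathbb E[r_te_t]\le Hp(1-q)\Big(-\frac9{16}+\frac1{50}\Big)\le-\frac{Hp}2\le-\frac{s\sqrt{1-\beta}}{300}.\qquad∎$$

**Lemma 3.** *In the setting of Lemma 2, let $Z_n=-\sum_{t\le n}\mu_te_t$. There are absolute constants $C_1,c_1>0$, independent of $c_0$, such that*
$$\Pr(Z_n\ge\rho sn/4000)\ge c_1\qquad\text{for }C_1\rho^{-2}\le n\le T.$$

*Proof.* By (7) and Lemma 1,
$$Z_n=-\sum_{k\le n}\omega_{k,n}\alpha_k(1-\beta)\mu_{k-1}\xi_k-\sum_{k\le n,\ \tau\mid k}(1-\alpha)\omega_{k,n}r_ke_k.$$
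The first sum has mean zero and $L^2$ norm at most $10s\sqrt n$. The second has $L^2$ norm at most $10\rho sn$. Thus $\|Z_n\|_{L^2}\le20\rho sn$.

Put $N=1/(1-\beta)$. Lemma 1 gives $n\ge C_1\max\{N,\tau\}$. For large $C_1$, at least $n/(2\tau)$ multiples of $\tau$ lie in $[2N,n-N]$. At each of them, $(1-\alpha)\omega_{k,n}\ge\Lambda/2$ and Lemma 2 applies. Later multiples contribute nonnegatively to $\mathbb EZ_n$, and earlier ones contribute at least $-20\rho sN$ in total. Therefore
$$\mathbb EZ_n\ge\rho s(n/1200-20N)\ge\rho sn/2000.$$
The Paley–Zygmund inequality $\Pr(Z\ge\mathbb EZ/2)\ge(\mathbb EZ)^2/(4\mathbb EZ^2)$, valid whenever $\mathbb EZ>0$, completes the proof. ∎

#### A.4.2 Proof of Theorem 2

**Upper bound.** Take $\eta=\min\{(1-\beta)/(20\kappa\mu_+L),\sqrt{\Delta/(Ls^2T)}\}$ in Theorem 1. For the cap $L\Delta$, use the notation of Section A.2. We have $\mathsf G\le\sqrt{2L\Delta T}+T\mathsf V$. Together with (8), this gives $\mathsf G^2/T\le2L\Delta+o(1)$ as $\eta\to0$, uniformly over problems.

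**Lower bound.** Fix $\eta>0$. It suffices to obtain each of the three summands in (3), capped at $L\Delta$, on some problem. Below, $c$ and $C$ are absolute constants.

*The first term.* Take $f=Ly^2/2$ on a backbone coordinate, with no noise and $y_1=\sqrt{2\Delta/L}$. With $k=\eta L(1-\beta)$ and $y_0=y_1$,
$$y_{t+1}=(1+\beta-k)y_t-\beta y_{t-1}.$$
If $k\le2(1+\beta)$, the characteristic roots $z_1,z_2$ lie in the closed unit disk. Cayley–Hamilton for the $j$-th power of the companion matrix gives $y_{1+2j}-(z_1^j+z_2^j)y_{1+j}+\beta^jy_1=0$. Hence
$$\beta^j|y_1|\le2|y_{1+j}|+|y_{1+2j}|.$$
If $k>2(1+\beta)$, then $|y_t|$ is nondecreasing by induction, and the same inequality holds. Squaring and summing over $0\le j\le(T-1)/2$ gives
$$10\sum_{t\le T}y_t^2\ge\frac{y_1^2}2\sum_{j<T}\beta^j\ge\frac{y_1^2}4\min\Big\{T,\frac1{1-\beta}\Big\}.$$
This yields the lower bound $\frac1{20}\min\{L\Delta,L\Delta/((1-\beta)T)\}$.

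*The second term.* We use the randomized lower bound of Arjevani et al. [4]. For $\varepsilon\le c\sqrt{L\Delta}$, there is a distribution over problems satisfying (A1) and (A2) on which every randomized algorithm has $\mathbb E\|\nabla f\|\ge\varepsilon$ at each of its first $cL\Delta\sigma^2/\varepsilon^4$ queries. AGVM makes $bT$ queries. Jensen's inequality therefore gives the lower bound $c\min\{L\Delta,\sqrt{L\Delta s^2/T}\}$ on some problem.

*The third term.* On the instance of Section A.4.1, $|\bar m_t|\le G$, so
$$x_{n+1}-x_1\ge\eta(Z_n-10Gn).$$
For $n\ge C_1\rho^{-2}$, Lemma 3 shows that $x_{n+1}\ge x_1$ with probability at least $c_1$. On that event $\|\nabla_{n+1}\|=G$. If $T\ge C\rho^{-2}$, this applies to at least half of the iterates and gives the lower bound $c\min\{L\Delta,\rho^2s^2\}$.

If $T<C\rho^{-2}$, then
$$\min\{L\Delta,\rho^2s^2\}\le\min\Big\{L\Delta,\sqrt{CL\Delta s^2/T}\Big\},$$
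and the bound for the second term suffices. ∎

#### A.4.3 Proof of Theorem 4

Use the instance of Section A.4.1. Constants $C'$ depend only on $b,\sigma,\epsilon,\beta$.

The head noises $\xi_t$ are bounded and i.i.d., with $s^2/4\le\mathbb E\xi_t^2\le s^2/2$. Put $\bar A^2=\epsilon+\mathbb E\xi_1^2$, so that $G\le\bar A/4$. Let $\tilde A_t$ be the head normalizer $A_t$ computed from the $\xi_k$ in place of the $g_k$.

The triangle inequality in weighted $\ell_2$ gives $|A_t-\tilde A_t|\le G$. The averaging weights sum to one and are at most $2/t$, so a variance bound gives $\mathbb E|\tilde A_t-\bar A|\le C'/\sqrt t$.

If $|\tilde A_t-\bar A|\le\bar A/4$, then $A_t\ge\bar A/2$. Otherwise we use $A_t\ge\sqrt\epsilon$. In both cases,
$$\Big|\frac{\bar A}{A_t}-1\Big|\le\frac{2G}{\bar A}+\frac{4|\tilde A_t-\bar A|}{\sqrt\epsilon}.$$
Since $\mathbb E|m_t|\le2\bar A$ and $|m_t|\le C'$, it follows that $\mathbb E|m_t(\bar A/A_t-1)|\le4G+C'/\sqrt t$. Consequently,
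$$\frac{\bar A}\eta(x_{n+1}-x_1)=Z_n-E_n,\qquad E_n=\sum_{t\le n}\mu_t\Big(\bar m_t+m_t\Big(\frac{\bar A}{A_t}-1\Big)\Big),$$
with $\mathbb E|E_n|\le50Gn+C'\sqrt n$.

Choose the absolute constant $c_0$ small enough, and let $n\ge C'\rho^{-2}$ with $C'$ large enough. Markov's inequality then gives $\Pr(|E_n|>\rho sn/4000)\le c_1/2$. By Lemma 3, $x_{n+1}\ge x_1$ with probability at least $c_1/2$, and then $\|\nabla_{n+1}\|=G$. For $T\ge T_0\rho^{-2}$ with $T_0$ large enough, this covers at least half of the iterates. The average expected gradient norm is therefore at least $c_1G/4$. ∎
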